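# Critical gain and chaotic traffic of a dynamic event-triggered sensor sampling an oscillating output at fine resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the traffic generated by the dynamic triggering rule that Petri, Postoyan, Astolfi, Nešić and Heemels designed for remote state estimation. The sensor node measures a smooth bounded scalar output with uniformly nondegenerate extrema, such as a sinusoid. It uses a gain of degree $p\ge1$, a linear filter and a small absolute threshold $\varepsilon$. A static threshold turns a periodic output into periodic traffic. We show that the dynamic rule need not do so when its filter is not reset at transmissions. We first prove that, for small initial filter states, the ultimate bound on the sampling error is of order $\varepsilon^{1/p}$ if and only if the loop gain of the filter is below $p+1$. The known sufficient condition is a gain below $1$. For every positive gain below $p+1$, the packet counts between consecutive extrema, which are of order $n=\varepsilon^{-1/p}$, can follow *any* integer sequence in a window of width of order $\sqrt n$. This order is sharp, and the counts have entropy $\frac1{2p}\ln(1/\varepsilon)+O(1)$ per extremum. For a random initial filter state near its steady value, the rescaled counts converge on finite horizons to an explicit autoregressive process. Finally, for initial filter states of order $\varepsilon$, any reset factor below one limits both the fluctuations and the savings over the static rule to a bounded number of packets per extremum.

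## 1. Introduction

An event-triggered sensor decides from its own measurements when to send a packet to a remote observer. The load it puts on the network is thus the output of a dynamical system, and we need to understand this system in order to dimension the network. For the static send-on-delta rule, the number of packets is essentially the variation of the signal divided by the threshold [4].

Petri et al. [1], extending [2] and inspired by dynamic triggering for control [3], add a scalar filter to this rule. The filter raises the threshold according to the recent sampling error. They prove practical stability of the estimation error when a product $\sigma c$ of two design parameters is below $1$, they bound the inter-event times from below, and they observe in simulations that the filter saves packets.

In this paper, we ask what traffic this rule produces when the plant oscillates. In particular, does a periodic output lead to periodic transmissions? One may expect so, since the filter is stable and nothing is fed back to the plant. We consider a scalar output with uniformly nondegenerate extrema, a gain $\ell|e|^p$, a linear filter and a small threshold $\varepsilon$. When the filter is not reset, as in the case study of [1], we obtain three results.

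First, the critical value of $\sigma c$ for these outputs is $p+1$, locally in the initial filter state. It is therefore $3$ for quadratic gains. Second, for every $\sigma c\in(0,p+1)$, however small, the traffic is chaotic once $\varepsilon$ is small enough. By this we mean that every sequence of packet counts in a certain window is generated by a solution that depends exponentially on its initial condition. Third, the fluctuations are typical on finite horizons. If the initial filter state has a density near its steady value, each extremum contributes, in the limit $\varepsilon\to0$, a new independent random variable to the counts.

Earlier analyses of traffic patterns mostly concern feedback loops. Near-periodicity of the inter-event times of planar linear loops with a small static relative threshold is explained in [5]. Complex dynamics caused by a transmission deadband in a discrete-time loop are studied in [6]. The closest work is [7], which exhibits chaotic traffic in linear loops with static quadratic triggers, especially aggressive ones, and bounds its entropy from above by finite abstractions. Here the chaos is created inside the sensor, it appears at fine resolution, and we obtain lower and upper entropy bounds that agree up to a constant. Chaotic firing has also been reported for a sinusoidally forced integrate-and-fire neuron with an adaptive threshold [8], which is a different model.

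The mechanism we find is a small phase-dependent kick followed by a strong shear. It is classical in smooth dynamics [9, 10], where it also models scattering on resonances [11], and limit theorems for a model map of this kind are proved in [12]. We borrow this picture and the idea of following expanding curves, but we use no theorem from these works. Our task is to derive the mechanism from the hybrid sensor, with estimates that survive an unbounded number of jumps between two kicks.

Sections 2 and 3 give the notation and the problem. Section 4 identifies the critical gain and Section 5 analyzes the traffic. Filter resets are treated in Section 6 and an example in Section 7. Section 8 concludes, and the Appendix contains two technical lemmas.

## 2. Preliminaries

The letter $C$ denotes positive constants that may change from line to line. They may depend on the measured output, on all design parameters except $\varepsilon$, and on a compact set $J$ when one has been fixed. They do not depend on $\varepsilon$, on time, on the index $k$ introduced below, or on the solution. We write $f=O(g)$ if $|f|\le C|g|$, and $f\asymp g$ if also $g=O(f)$. The symbol $o(1)$ denotes a quantity that tends to zero as $\varepsilon\to0$, with the same uniformity. The length of an interval $I$ is $|I|$.

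## 3. Problem statement

### 3.1. Setting

In [1], a plant $\dot x=f_p(x,u,v)$ has outputs $y_1,\dots,y_N$ measured by $N$ nodes. An observer computes an estimate $\hat x$ from the last transmitted values $\bar y_i$. With $e_i:=\bar y_i-y_i$, Assumption 2 of [1] provides a function $V$ such that, along solutions,

$$\underline\alpha(|x-\hat x|)\le V,\qquad \dot V\le-\alpha(V)+\sum_{i=1}^N\gamma_i(|e_i|)+\theta(|v|), \tag{1}$$

where $\underline\alpha,\alpha,\gamma_i,\theta\in\mathcal K_\infty$.

Each node only sees its own output, so we study one node and drop its index. We take $y$ scalar, $\gamma(s)=\ell s^p$ with $\ell>0$ and $p\ge1$, and a linear filter with rate $a>0$. The rule of [1] is then

$$\begin{aligned}
\dot{\bar y}&=0, & \dot\eta&=-a\eta+c\ell|e|^p &&\text{when } \ell|e|^p\le\sigma a\eta+\varepsilon,\\
\bar y^+&=y, & \eta^+&=b\eta &&\text{when } \ell|e|^p\ge\sigma a\eta+\varepsilon,
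\end{aligned}\tag{2}$$

where $\eta\ge0$, $\sigma,c\ge0$, $b\in[0,1]$ and $\varepsilon>0$.

We consider maximal solutions that start in the flow set, which any other solution enters after one jump. When $\dot y$ is bounded, they have a positive dwell time and exist for all $t\ge0$. We regard them as right-continuous functions of $t$. Define

$$\kappa:=\sigma c,\quad m:=\frac1{p+1},\quad \lambda:=a(1-\kappa m),\quad \rho:=\Big(\frac{\sigma a\eta+\varepsilon}{\ell}\Big)^{1/p},\quad r:=\frac{|e|}\rho .$$

Thus $\rho$ is the current threshold on $|e|$, and $r\in[0,1]$ jumps from $1$ to $0$ at each transmission. During flows,

$$\frac{d}{dt}\rho^p=-a\rho^p+a\kappa|e|^p+\frac{a\varepsilon}\ell=\big(-\lambda+a\kappa(r^p-m)\big)\rho^p+\frac{a\varepsilon}\ell. \tag{3}$$

### 3.2. Assumption on the output

**Assumption 1.** The output $y$ is of class $C^3$, it is bounded together with its first three derivatives, $\inf_{t\ge0}(|\dot y(t)|+|\ddot y(t)|)>0$, and $\dot y(0)\neq0$. □

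The last condition is only a choice of time origin. The assumption covers all $C^3$ periodic signals with nondegenerate critical points, and their small $C^3$ perturbations.

Let $2\iota$ be the infimum above. While $|\dot y|\le\iota$, we have $|\ddot y|\asymp1$, so $\dot y$ crosses this band monotonically. It cannot stay outside the band for long, because $y$ is bounded. Hence the zeros of $\dot y$ form a sequence $0<s_1<s_2<\cdots$ and, with $s_0:=0$,

$$s_{k+1}-s_k\asymp1,\qquad |\dot y(t)|\asymp\Delta(t):=\min_{k\ge1}|t-s_k|. \tag{4}$$

We call $(s_k,s_{k+1}]$ the $k$-th *swing*. Its height is $H_k:=|y(s_{k+1})-y(s_k)|\asymp1$, and $n_k$ denotes the number of transmissions it contains.

### 3.3. Problem formulation

Our goal is to describe $e$ and the sequence $(n_k)$ for small $\varepsilon$. The reference case is the static rule $\sigma=0$, transmitting as soon as $|e|=\rho$. Its held value is the last point of the lattice $\bar y(0)+\rho\mathbb Z$ visited by $y$. A periodic output therefore gives periodic traffic after one period.

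## 4. Stability guarantees

### 4.1. The critical gain

For $\kappa<p+1$, that is, for $\lambda>0$, we define

$$\delta:=\Big(\frac{\varepsilon}{\ell(1-\kappa m)}\Big)^{1/p},\qquad \mu:=\sqrt\delta,\qquad \zeta:=(\rho/\delta)^p-1 .$$

**Theorem 1.** *Suppose Assumption 1 holds, $b=1$ and $\kappa>0$. There exist $\rho_0,\varepsilon_0,C>0$ such that the following hold for all $\varepsilon\in(0,\varepsilon_0]$.*

*(i) If $\kappa<p+1$, every solution with $\rho(0)\le\rho_0$ satisfies*

$$|e(t)|^p\le\rho(t)^p\le C\big(\mathrm e^{-\lambda t/2}\rho(0)^p+\varepsilon\big)\qquad\text{for all }t\ge0, \tag{5}$$

*and, for all sufficiently large $t$ and $k$,*

$$|\zeta(t)|\le C\mu,\qquad |n_k-H_k/\delta|\le C/\mu. \tag{6}$$

*If $\kappa<1$, then (6) holds without any restriction on $\rho(0)$.*

*(ii) If $\kappa=p+1$, every solution satisfies $\limsup_{t\to\infty}|e(t)|\ge\varepsilon^{2/(2p+1)}/C$.*

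*(iii) If $\kappa>p+1$, every solution satisfies $\limsup_{t\to\infty}|e(t)|\ge1/C$.* □

The ultimate bound on $|e|$ is thus of order $\varepsilon^{1/p}$ exactly when $\kappa<p+1$. If all nodes satisfy the hypotheses of item (i) and $v$ is bounded, then (1) and (6) give, along complete solutions,

$$\limsup_{t\to\infty}V\le\alpha^{-1}\Big(\sum_{i=1}^N\frac{(1+o(1))\,\varepsilon_i}{1-\kappa_i/(p_i+1)}+\theta(\|v\|_\infty)\Big).$$

The corresponding term in [1, Theorem 1] is at least $\sum_i\varepsilon_i/(1-\kappa_i)$.

**Remark 1.** Both restrictions in item (i) are needed to go beyond $\kappa<1$. If $y$ is constant, $\kappa\ge1$ and $\rho(0)^p\ge|e(0)|^p+\varepsilon/\ell$, then (3) shows that the node never transmits. If $y$ is bounded and $\kappa>1$, choose $\bar y(0)$ so large that $\sup_t|\bar y(0)-y(t)|^p<P_0:=\kappa\inf_t|\bar y(0)-y(t)|^p$. The inequality $\rho^p\ge P_0$ is then preserved by (3), and a node that starts there never transmits. □

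### 4.2. Proofs

The key fact is that $r$ is nearly a linear sawtooth, so that $r^p$ averages to $m$. Let

$$D(s,t):=\int_s^t(r(\tau)^p-m)\,d\tau,\qquad \bar T:=1+\sup_k(s_{k+1}-s_k).$$

**Lemma 1.** *Suppose Assumption 1 holds and $b=1$. For any $\varepsilon>0$, any solution and $0\le t-s\le\bar T$, we have $\rho(t)\asymp\rho(s)$ and:*

*(i) $|D(s,t)|\le C\rho(s)/d$ if $\Delta\ge d>0$ on $[s,t]$;*

*(ii) $|D(s,t)|\le C\sqrt{\rho(s)}$;*

*(iii) $n_k=\int_{s_k}^{s_{k+1}}|\dot y|/\rho\,dt+O(1)$ for all $k$.* □

**Proof.** Since $\rho^p\ge\varepsilon/\ell$ and $r\le1$, equation (3) gives $\dot\rho=O(\rho)$. As $\rho$ does not jump, $\rho(t)\asymp\rho(s)$.

Inside a swing, let $\tilde r:=-\operatorname{sign}(\dot y)\,e/\rho\in[-1,1]$. During flows,

$$\dot{\tilde r}=|\dot y|/\rho+O(1).$$

After the first transmission of the swing we have $\tilde r\ge0$, so each later transmission lowers $\tilde r$ by exactly $1$. Integration gives (iii).

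The function $G(\chi):=m\chi(|\chi|^p-1)$ has derivative $|\chi|^p-m$ and vanishes at $-1$, $0$ and $1$. Hence $G(\tilde r)$ does not jump at transmissions, and

$$r^p-m=\frac{\rho}{|\dot y|}\,\frac d{dt}G(\tilde r)+O\Big(\frac\rho{|\dot y|}\Big).$$

By (4), $\rho/|\dot y|=O(\rho/\Delta)$, and its derivative is $O(\rho/\Delta^2)$. Since $G(\tilde r)$ and $\Delta$ are bounded and $\int_s^t\Delta^{-2}\le C/d$, integration by parts gives (i).

For (ii), apply (i) with $d=\sqrt{\rho(s)}$ to the boundedly many subintervals on which $\Delta\ge d$. The rest of $[s,t]$ has length $O(d)$. ∎

**Proof of Theorem 1.** Let $P:=\rho^p$. Solving (3) gives

$$P(t)=\mathrm e^{-\lambda(t-s)+a\kappa D(s,t)}P(s)+\frac{a\varepsilon}\ell\int_s^t\mathrm e^{-\lambda(t-\tau)+a\kappa D(\tau,t)}\,d\tau. \tag{7}$$

By Lemma 1, there is $C_0$ such that $a\kappa|D(\tau,t)|\le C_0\sqrt{\rho(s)}$ for $s\le\tau\le t\le s+\bar T$.

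Let $\lambda>0$, and define $\rho_0$ by $C_0\sqrt{\rho_0}=\lambda/2$. Whenever $\rho(s)\le\rho_0$, we have

$$P(s+1)\le\mathrm e^{-\lambda/2}P(s)+C\varepsilon .$$

For small $\varepsilon$, this implies $\rho(s+1)\le\rho_0$, and (5) follows by iteration. In particular, $\rho\le C\delta$ from some time on. When $\kappa<1$, this last property holds for every solution, because $\dot P\le-a(1-\kappa)P+a\varepsilon/\ell$.

Suppose now that $\rho\le C\delta$ on $[s,\infty)$. Since $a\varepsilon/\ell=\lambda\delta^p$, equation (7) yields

$$\zeta(t)=\mathrm e^{-\lambda(t-s)}\zeta(s)+O(\mu) \tag{8}$$

for $t\in[s,s+1]$, and then for all $t\ge s$ by summing a geometric series. This gives the first bound in (6). The second follows from Lemma 1(iii).

Let $\lambda\le0$. The error $e$ is bounded because $y$ is. By (3), $\bar\rho:=\limsup_{t\to\infty}\rho(t)$ is finite and

$$\bar\rho^{\,p}\le\varepsilon/\ell+\kappa\limsup_{t\to\infty}|e(t)|^p. \tag{9}$$

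Apply (7) with $t=s+1$ along times $s\to\infty$ for which $\rho(s)\to\bar\rho$. We obtain

$$\mathrm e^{C_0\sqrt{\bar\rho}}\,\bar\rho^{\,p}\ge\mathrm e^{-\lambda}\bar\rho^{\,p}+a\varepsilon/\ell .$$

If $\lambda<0$, this forces $C_0\sqrt{\bar\rho}\ge-\lambda$. If $\lambda=0$, it forces $\bar\rho\ge1$ or $\bar\rho^{\,p+1/2}\ge\varepsilon/C$. In both cases $\varepsilon/\ell\le\bar\rho^{\,p}/2$ for small $\varepsilon$, so (9) gives items (ii) and (iii). ∎

## 5. Properties of the traffic

Theorem 1 leaves room for fluctuations of order $1/\mu\asymp\sqrt{n_k}$ in the counts. We now show that they occur. It suffices to consider the initial conditions

$$e(0)=0,\qquad \zeta(0)=\mu\xi,\qquad \xi\in[-1,1], \tag{10}$$

which are on the scale of the steady-state band (6). They correspond to $\eta(0)>0$ when $\kappa>0$ and $\varepsilon$ is small. To each $\xi$ we associate the solution that transmits as soon as $|e|=\rho$. By (5), (8) and Lemma 1(iii), these solutions satisfy (6) for all $t\ge0$ and all $k\ge0$.

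### 5.1. Arbitrary sequences of packet counts

**Theorem 2.** *Suppose Assumption 1 holds, $b=1$ and $0<\kappa<p+1$. There exist $\varepsilon_0,w,C>0$ and a bounded sequence $(g_k)$, independent of $\varepsilon$, such that the following hold for all $\varepsilon\in(0,\varepsilon_0]$.*

*(i) Let $(\nu_k)_{k\ge0}$ be any sequence of integers such that*

$$\Big|\nu_k-\frac{H_k}\delta-\frac{g_k}\mu\Big|\le\frac w\mu\qquad\text{for all }k. \tag{11}$$

*Then there is $\xi\in[-1,1]$ for which $n_k=\nu_k$ for all $k\ge0$. At this $\xi$, we have $|\partial\bar y(s_k)/\partial\xi|\ge\delta\,(C\mu)^{-k}$ for all $k\ge1$.*

*(ii) For every $K\ge1$, the number $\mathcal W_K$ of distinct words $(n_0,\dots,n_{K-1})$ generated by (10) satisfies*

$$\Big|\frac1K\ln\mathcal W_K-\frac1{2p}\ln\frac1\varepsilon\Big|\le C .$$

□

A single sinusoid and a single choice of parameters thus generate uncountably many count sequences, of which only countably many are eventually periodic. Along the solutions of item (i), an infinitesimal change of the initial filter state is amplified by a factor of order $\sqrt{n_k}$ at every swing.

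### 5.2. Typical fluctuations

Theorem 2 does not say how many initial conditions lead to irregular traffic. To address this, we introduce

$$q_k:=\mathrm e^{-\lambda(s_k-s_{k-1})},\qquad \omega_k:=\sqrt{2/|\ddot y(s_k)|},\qquad A_k:=a\kappa\omega_k\qquad(k\ge1),$$

$$\beta_k:=\frac1p\int_{s_k}^{s_{k+1}}|\dot y(t)|\,\mathrm e^{-\lambda(t-s_k)}\,dt\qquad(k\ge0).$$

These numbers do not depend on $\varepsilon$, and $\sup_kq_k<1$, $A_k\asymp1$, $\beta_k\asymp1$. For $\phi>0$ and an integer $M\ge1$, let

$$F_M(\phi):=\int_{-\sqrt\phi}^{\sqrt\phi}\big((\phi-\tau^2)^p-m\big)\,d\tau+\sum_{j=0}^{M-1}\int_0^1\frac{\chi^p+(1-\chi)^p-2m}{2\sqrt{\phi+j+\chi}}\,d\chi. \tag{12}$$

Lemma 3 in the Appendix shows that $F:=\lim_{M\to\infty}F_M$ exists and is analytic and nonconstant.

**Theorem 3.** *Suppose Assumption 1 holds, $b=1$ and $0<\kappa<p+1$. Let $\xi$ in (10) be random, with a density that does not depend on $\varepsilon$. Let $U_1,U_2,\dots$ be uniform on $(0,1)$, independent of each other and of $\xi$, and define*

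$$\mathcal Z_0:=\xi,\qquad \mathcal Z_k:=q_k\mathcal Z_{k-1}+A_kF(U_k).$$

*Then, for every $K\ge1$, as $\varepsilon\to0$,*

$$\big(\mu\,(n_k-H_k/\delta)\big)_{k=0}^K\longrightarrow(-\beta_k\mathcal Z_k)_{k=0}^K\quad\text{in distribution.}$$

□

The density of $\xi$ may be supported in an arbitrarily short interval. This does not reduce the terms $A_kF(U_k)$, which are produced by the sensor itself.

### 5.3. Proofs

#### 5.3.1. Dynamics from one swing to the next

We describe a swing by two numbers. The first measures the deviation of the threshold at the midpoint $\bar s_k:=(s_k+s_{k+1})/2$:

$$Z_k:=\mu^{-1}\mathrm e^{\lambda(\bar s_k-s_k)}\zeta(\bar s_k).$$

The second is the position of the sawtooth just before an extremum. Let $\mathcal N(t)$ be the number of transmissions in $(0,t]$. Set $\Phi_0:=0$ and, for $k\ge1$,

$$\hat s_k:=s_k-\mu^{3/2},\qquad \phi_k:=r(\hat s_k)\in[0,1),\qquad \Phi_k:=\mathcal N(\hat s_k)+\phi_k .$$

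The offset $\mu^{3/2}$ keeps us away from tangencies between $|e|$ and $\rho$.

**Lemma 2.** *Under the hypotheses of Theorem 2, let $J\subset(0,1)$ be compact. For small $\varepsilon$, the following hold.*

*(i) $Z_0=\xi+O(\mu)$, and both $n_k$ and $\Phi_{k+1}-\Phi_k$ equal $H_k/\delta-\beta_kZ_k/\mu+O(1)$.*

*(ii) If $k\ge1$ and $\phi_k\in J$, then $\lfloor\Phi_k\rfloor=\mathcal N(s_k)$ and $Z_k=q_kZ_{k-1}+A_kF(\phi_k)+o(1)$.*

*(iii) If $k\ge0$ and $\phi_1,\dots,\phi_k\in J$ at some $\xi$, then $\Phi_{k+1}$ is continuous at $\xi$. It is $C^1$ near $\xi$ if also $\phi_{k+1}\ne0$.* □

**Proof.** (i) We have $\zeta=O(\mu)$, and $D=O(\mu)$ on intervals of length at most $\bar T$. Expand $\mathrm e^{a\kappa D}$ to first order in (7) and integrate by parts. For $0\le t-s\le\bar T$, this gives

$$\zeta(t)=\mathrm e^{-\lambda(t-s)}\zeta(s)+a\kappa\int_s^t\mathrm e^{-\lambda(t-\tau)}(r(\tau)^p-m)\,d\tau+O(\mu^2). \tag{13}$$

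Another integration by parts shows that the integral obeys the bound of Lemma 1(i). Therefore, on the $k$-th swing,

$$\zeta(t)=\mu Z_k\mathrm e^{-\lambda(t-s_k)}+O(\mu^2/\Delta(t)).$$

Taking $k=0$ and $t=0$ gives the formula for $Z_0$. For $n_k$, insert $1/\rho=\delta^{-1}(1-\zeta/p+O(\mu^2))$ in Lemma 1(iii) and use $|\dot y|/\Delta=O(1)$. Finally, $y$ varies by $O(\mu^3)$ on $[\hat s_k,s_k]$, so this interval contains at most one transmission. Hence $\Phi_{k+1}-\Phi_k=n_k+O(1)$.

(ii) For $|t-s_k|\le\mu^{3/2}$, the same estimate on $y$ gives $r(t)=\phi_k+O(\mu)$. No transmission occurs there, which proves the first claim.

Fix $M$ and write $t=s_k+\mu\omega_k\tau$. We call

$$X(\tau):=|y(t)-y(s_k)|/\delta$$

the *depth* at time $t$. By Taylor's formula, $X(\tau)\to\tau^2$ in $C^1$ on bounded sets, uniformly in $k$. By (4), $X(\tau)\asymp\tau^2$ on the two swings adjacent to $s_k$.

The last transmission before $s_k$ has depth $\phi_k+o(1)$. Consecutive transmission depths differ by $\rho/\delta=1+O(\mu)$. As depths are nonnegative, the first transmission after $s_k$ has depth $\phi_k+1+o(1)$. The last $M+1$ transmissions before $s_k$ and the first $M$ after it therefore have depths

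$$\phi_k+M,\ \dots,\ \phi_k+1,\ \phi_k,\ \phi_k+1,\ \dots,\ \phi_k+M, \tag{14}$$

up to $o(1)$. We call the time interval that they span the $k$-th *turn*.

After a transmission of depth $d$ in the turn, we have $r=|\tau^2-d|+o(1)$ until the next one. The integral of $r^p-m$ over the turn is thus $\mu\omega_k(F_M(\phi_k)+o(1))$. Indeed, the range $\tau^2\le\phi_k$ gives the first term of (12). In the rest, substitute $\tau^2=\phi_k+j+\chi$. The limit of $r$ is then $1-\chi$ before $s_k$ and $\chi$ after it.

On the remainder of $[\bar s_{k-1},\bar s_k]$, we have $\Delta\ge\mu\sqrt M/C$. Equation (13) and Lemma 1(i) give

$$Z_k=q_kZ_{k-1}+A_kF_M(\phi_k)+O(M^{-1/2})+o(1),$$

where the constant in $O(M^{-1/2})$ does not depend on $M$. Let $\varepsilon\to0$ and then $M\to\infty$, using Lemma 3.

(iii) Every transmission in $(0,\hat s_{k+1}]$ occurs where $\Delta\ge\mu^{3/2}$. At such a time $|\dot e|\ge\mu^{3/2}/C$, whereas $\dot\rho=O(\mu^2)$. Each transmission time is thus a simple first zero of $|e|-\rho$.

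The solution of (3) during a flow is a $C^1$ function of time and of the data at the preceding transmission. This includes $p=1$, by dominated convergence, since $y$ takes each value finitely often on bounded intervals. By the implicit function theorem, the successive transmission times and states are $C^1$ in $\xi$. This proves the claim unless a transmission occurs exactly at $\hat s_{k+1}$. In that case $\phi_{k+1}=0$, and continuity still holds because $\mathcal N+r$ does not jump at transmissions. ∎

#### 5.3.2. Proof of Theorem 2

By Lemma 3, we can choose $J=[\phi_-,\phi_+]\subset(0,1)$, with $\phi_-<\phi_+$, on which $F'$ does not vanish. Let $\bar F:=(F(\phi_-)+F(\phi_+))/2$ and define

$$Z_0^*:=0,\qquad Z_k^*:=q_kZ_{k-1}^*+A_k\bar F,\qquad g_k:=-\beta_kZ_k^* .$$

These sequences are bounded. By Lemma 2(i) and (11),

$$\mu\,(\Phi_{k+1}-\Phi_k-\nu_k)=-\beta_k(Z_k-Z_k^*)+O(w+\mu). \tag{15}$$

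We construct compact intervals $[-1,1]=I_0\supset I_1\supset\cdots$ such that

$$\Phi_k(I_k)=\nu_0+\dots+\nu_{k-1}+J\qquad(k\ge1).$$

Suppose $I_0,\dots,I_k$ have been constructed. If $k\ge1$, then $|\Phi_k-\Phi_{k-1}-\nu_{k-1}|\le1$ on $I_k$, so (15) gives $Z_{k-1}-Z_{k-1}^*=O(w+\mu)$. By Lemma 2(ii),

$$Z_k-Z_k^*=A_k\big(F(\phi_k)-\bar F\big)+O(w)+o(1)\qquad\text{on }I_k,$$

and $\phi_k$ takes both values $\phi_\pm$ on $I_k$. If $k=0$, we have instead $Z_0-Z_0^*=\xi+O(\mu)$.

Choose first $w$ and then $\varepsilon_0$ small, independently of $k$. In both cases the right-hand side of (15) takes values above $1/C$ and below $-1/C$ on $I_k$. Hence $\Phi_{k+1}-\Phi_k-\nu_k$ takes values above $2$ and below $-2$. By Lemma 2(iii), $\Phi_{k+1}$ is continuous on $I_k$, so its range contains $\nu_0+\dots+\nu_k+J$. Some compact subinterval $I_{k+1}$ is then mapped exactly onto this set.

Take $\xi\in\bigcap_kI_k$. Lemma 2(ii) gives $\mathcal N(s_k)=\nu_0+\dots+\nu_{k-1}$ for all $k\ge1$, that is, $n_k=\nu_k$ for all $k\ge0$. All the $\phi_k$ lie in $J$, so the derivative bound follows from Lemma 4 in the Appendix. This proves (i).

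For small $\varepsilon$, condition (11) leaves at least $w/\mu$ choices for each $\nu_k$. By (6), each $n_k$ takes at most $C/\mu$ values. Thus $(w/\mu)^K\le\mathcal W_K\le(C/\mu)^K$, and (ii) follows from $\mu\asymp\varepsilon^{1/(2p)}$. ∎

#### 5.3.3. Proof of Theorem 3

We first show that

$$(\xi,\phi_1,\dots,\phi_K)\longrightarrow(\xi,U_1,\dots,U_K)\quad\text{in distribution.} \tag{16}$$

Let $J_0\subset[-1,1]$ and $J_1,\dots,J_K\subset(0,1)$ be compact intervals of positive length, with $F'\neq0$ on $J:=J_1\cup\dots\cup J_K$. Let $f_k^-$ and $f_k^+$ be the minimum and the maximum of $|F'|$ on $J_k$.

We call $J_0$ the interval of level $0$. In an interval of level $k<K$, and for each integer translate of $J_{k+1}$ contained in the range of $\Phi_{k+1}$ there, choose one compact subinterval mapped onto that translate. This is possible by Lemma 2(iii). The chosen intervals are disjoint, and they form level $k+1$.

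By Lemma 2(i), there are at least $(\beta_0|J_0|-o(1))/\mu$ intervals of level $1$. On an interval of level $k\ge1$, both $\Phi_k$ and $\Phi_{k-1}$ vary by less than $1$, so $Z_{k-1}$ varies by $O(\mu)$. Meanwhile $\phi_k$ sweeps $J_k$. By Lemma 2(i) and (ii), this interval contains at least

$$\big(\beta_kA_kf_k^-|J_k|-o(1)\big)/\mu$$

intervals of level $k+1$. By Lemma 4 and the mean value theorem, each interval of level $K$ has length at least

$$(1-o(1))\,\mu^K|J_K|\Big/\Big(\beta_0\prod_{k=1}^{K-1}\beta_kA_kf_k^+\Big).$$

Multiplying the number of intervals by their length, we obtain

$$\liminf_{\varepsilon\to0}\operatorname{Leb}\{\xi\in J_0:\phi_k\in J_k\text{ for }1\le k\le K\}\ge\prod_{k=0}^K|J_k|\prod_{k=1}^{K-1}\frac{f_k^-}{f_k^+}.$$

The function $F'$ is continuous and has finitely many zeros in $(0,1)$. Any relatively open subset of $[-1,1]\times[0,1]^K$ can therefore be filled, up to arbitrarily small volume, by finitely many disjoint boxes $J_0\times\dots\times J_K$ for which the last product is arbitrarily close to $1$. The portmanteau theorem gives (16) for uniform $\xi$. Multiplying test functions by the density extends (16) to continuous densities, and $L^1$ approximation extends it to all densities.

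By (16), with probability arbitrarily close to $1$, the phases $\phi_1,\dots,\phi_K$ lie in a fixed compact subset of $(0,1)$ for all small $\varepsilon$. Lemma 2(ii) and the continuity of $F$ then show that $(Z_0,\dots,Z_K)$ converges in distribution to $(\mathcal Z_0,\dots,\mathcal Z_K)$. Lemma 2(i) concludes the proof. ∎

## 6. Extension to filter resets

The guarantees of [1] are the same for all $b\in[0,1]$. At fine resolution, however, the case $b<1$ differs sharply from $b=1$. Let $\delta_0:=(\varepsilon/\ell)^{1/p}$ be the threshold of the static rule.

**Proposition 1.** *Suppose Assumption 1 holds, $b<1$ and $\kappa\ge0$. For every $W>0$ there exist $\varepsilon_0,C>0$ such that, if $\varepsilon\le\varepsilon_0$ and a solution satisfies $\sigma a\eta(t^*)\le W\varepsilon$ at some time $t^*$, then*

$$|n_k-H_k/\delta_0|\le C\qquad\text{whenever }s_k\ge t^* .$$

*If $\kappa<1$, every solution has such a time $t^*$ for $W=1/(1-\kappa)$.* □

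**Proof.** Let $\vartheta:=\sigma a\eta/\varepsilon$, so that $\rho=\delta_0(1+\vartheta)^{1/p}$. We have $\dot\vartheta\le-a\vartheta+a\kappa(1+\vartheta)$ and $\vartheta^+=b\vartheta$, which proves the last claim.

Suppose $\vartheta\le W$ at some time. Then $\rho\le C\delta_0$ during the next unit of time. By (4), the oscillation of $y$ on any interval of length $T\le1$ is at least $T^2/C$. The next transmission therefore occurs within a time $C\sqrt{\delta_0}$. Just after it, $\vartheta\le b(W+C\sqrt{\delta_0})\le W$ for small $\varepsilon$. By induction, $\vartheta\le W+1$ after $t^*$.

Let $t_j$ be the transmission times in a swing after $t^*$, and let $\vartheta_j$ be the value of $\vartheta$ just before $t_j$. Summing the inequalities

$$\vartheta_{j+1}\le b\vartheta_j+C(t_{j+1}-t_j)$$

gives $(1-b)\sum_j\vartheta_j\le C$. Moreover,

$$1\le|y(t_{j+1})-y(t_j)|/\delta_0\le1+\vartheta_{j+1},$$

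and the two end pieces of the swing have height $O(\delta_0)$. Adding these heights gives $H_k/\delta_0=n_k+O(1)$. ∎

**Remark 2.** Proposition 1 includes the static rule, for which $\sigma=0$ and $b$ plays no role. Under its hypotheses, a filter with $b<1$ thus saves only a bounded number of packets per swing. With $b=1$, Theorem 1(i) shows that the filter multiplies the steady-state traffic by $(1-\kappa m)^{1/p}+o(1)$. It divides the ultimate bound on $|e|$ by the same factor, since $|e|=\rho$ just before each transmission. The static rule with threshold $\delta$ achieves the same traffic and the same bound to leading order, and its counts deviate from $H_k/\delta$ by only $O(1)$. □

## 7. Case study

Let $y(t)=\sin t$ and $b=1$. With $q:=\mathrm e^{-\lambda\pi}$, we have, for $k\ge2$,

$$H_k=2,\qquad q_k=q,\qquad A_k=\sqrt2\,a\kappa,\qquad \beta_k=\frac{1+q}{p(1+\lambda^2)} .$$

For $p=1$, the sum in (12) vanishes and

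$$F(\phi)=\tfrac43\phi^{3/2}-\phi^{1/2}.$$

The variable $F(U_k)$ has mean $-2/15$ and variance $17/450$. By Theorem 3, $(n_k-2/\delta)/\sqrt{2/\delta}$ has a limit law as $\varepsilon\to0$. As $k\to\infty$, the variance of this law tends to

$$\frac{17}{450}\Big(\frac{a\kappa}{1+\lambda^2}\Big)^2\coth\frac{\lambda\pi}2,\qquad \lambda=a\Big(1-\frac\kappa2\Big).$$

The counts thus fluctuate on the same square-root scale as a Poisson source, with an intensity that diverges as $\kappa$ approaches its critical value $2$.

For $p=2$, the critical value is $\kappa=3$ and the entropy is $\frac14\ln(1/\varepsilon)+O(1)$ per swing. In the range $\kappa<1$ of [1], the limiting saving over the static rule with the same $\varepsilon$ is less than $1-\sqrt{2/3}\approx18.4\%$. This does not conflict with the larger savings in [1, Table 1], which are obtained with coarse thresholds and include the transient.

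## 8. Conclusions

We have analyzed the dynamic triggering rule of [1] at fine resolution, for scalar outputs with uniformly nondegenerate extrema, power-law gains and linear filters. Without resets, the critical gain is $p+1$, locally in the initial filter state. Below it, any positive gain produces chaotic packet counts, whose entropy we have determined up to an additive constant and whose finite-horizon limit law is explicit. Under the hypotheses of Proposition 1, resets reduce the fluctuations and the savings alike to a bounded number of packets per swing.

Our results do not give the long-time behavior of almost every solution for a fixed $\varepsilon$, and they do not exclude attracting periodic patterns that coexist with the chaotic solutions. Explicit values of $\varepsilon_0$ and nodes with several outputs are also left for future work.

## Appendix. Technical lemmas

**Lemma 3.** *The limit $F$ of (12) exists and is analytic on $(0,\infty)$. On $(0,1)$, we have $|F-F_M|+|F'-F_M'|\le C/M$, and $F'$ has finitely many zeros.* □

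**Proof.** The function $\chi^p+(1-\chi)^p-2m$ has zero mean on $[0,1]$ and is symmetric about $1/2$. It is therefore orthogonal to affine functions. By Taylor's formula, the term of index $j\ge1$ in (12) and its derivative are $O(j^{-5/2})$, uniformly for complex $\phi$ with positive real part. This proves the convergence, the analyticity and the bound.

The first term of (12) is a constant times $\phi^{p+1/2}$, minus $2m\sqrt\phi$. As $\phi\to0$, the derivative of the term $j=0$, multiplied by $\sqrt\phi$, tends to $-(1-2m)/2$. Hence $\sqrt\phi\,F'(\phi)\to-1/2$. The analytic function $F'$ thus has no zeros near $0$, and finitely many in $(0,1)$. ∎

The second lemma measures the sensitivity of the phases. Except on $F$ and $F_M$, a prime denotes the total derivative with respect to $\xi$.

**Lemma 4.** *Under the hypotheses of Theorem 2, let $J\subset(0,1)$ be compact, with $F'\ne0$ on $J$. Wherever $\phi_1,\dots,\phi_k\in J$, we have $|\bar y(s_k)'|=(1+o(1))\,\delta\,|\Phi_k'|$ and*

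$$\Phi_1'=-\frac{\beta_0+o(1)}\mu,\qquad \Phi_k'=-\frac{\beta_{k-1}A_{k-1}F'(\phi_{k-1})+o(1)}\mu\,\Phi_{k-1}'\quad(k\ge2),$$

*uniformly in $k$ and $\xi$.* □

**Proof.** The derivatives exist by the proof of Lemma 2(iii). Fix a large $M$, define the turns as in (14), and take $\varepsilon$ small depending on $M$. Constants do not depend on $M$ unless written $O_M$. We denote by $\mathcal E$ any quantity bounded in modulus by $C/M+o(1)$, where the $o(1)$ may depend on $M$. We use (3) in the form

$$\dot\zeta=-a\zeta+a\kappa\big(|e/\delta|^p-m\big). \tag{17}$$

*Step 1: one inter-event interval outside the turns.* Consider swing $i$, where we may assume $\dot y>0$ by symmetry. Let $t_0<\dots<t_n$ be the transmission times from the end of turn $i$ to the start of turn $i+1$. For $i=0$ we take $t_0=0$, which acts as a transmission time since $e(0)=0$. Then $n\asymp\mu^{-2}$. Put

$$L_j:=y(t_j)/\delta,\qquad \zeta_j:=\zeta(t_j),\qquad T_j:=t_{j+1}-t_j .$$

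Let $d_j$ be the distance from $L_j$ to the nearer of $y(s_i)/\delta$ and $y(s_{i+1})/\delta$, using only the latter if $i=0$. Then

$$\tfrac12\big(M+\min\{j,n-j\}\big)\le d_j\le C\mu^{-2}. \tag{18}$$

Let $\Theta$ be the inverse function of $y/\delta$ on the swing. By (4), $\dot y\asymp\mu\sqrt{d_j}$ on $[t_j,t_{j+1}]$. Hence, on $[L_j,L_{j+1}]$, the derivatives of $\Theta$ satisfy

$$\Theta^{(1)}\asymp\mu d_j^{-1/2},\qquad \Theta^{(2)}=O(\mu d_j^{-3/2}),\qquad \Theta^{(3)}=O(\mu d_j^{-5/2}).$$

In particular, $T_j\asymp\mu d_j^{-1/2}=O(1/d_j)$.

Write $L=L_j$ and $R=L_{j+1}-L_j=(1+\zeta_{j+1})^{1/p}$. Integrating (17) with the substitution $t=\Theta(L+\chi R)$ gives the exact relation

$$\zeta_{j+1}-\zeta_j=a\int_0^1Q\,\big[\kappa\chi^p\zeta_{j+1}-\zeta_j+\kappa(\chi^p-m)\big]\,d\chi, \tag{19}$$

where

$$Q(\chi,L,R):=R\,\Theta^{(1)}(L+\chi R)\,\mathrm e^{-a(\Theta(L+R)-\Theta(L+\chi R))}.$$

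The bounds on $\Theta$ show that $\partial_\chi\ln Q$, $\partial_L\ln Q$ and $\partial_R\ln Q-1/R$ are $O(1/d_j)$, and that $\partial_\chi\partial_L\ln Q=O(d_j^{-2})$. Consequently,

$$Q=T_j+O(T_j/d_j),\qquad \partial_RQ=T_j/R+O(T_j/d_j),$$

$$\partial_LQ=O(T_j/d_j),\qquad \partial_\chi\partial_LQ=O(T_j/d_j^2).$$

Since $\chi^p-m$ has zero mean,

$$\int_0^1(\chi^p-m)\,\partial_RQ\,d\chi=O(T_j/d_j),\qquad \int_0^1(\chi^p-m)\,\partial_LQ\,d\chi=O(T_j/d_j^2).$$

We now differentiate (19), using $\zeta=O(\mu)$ and $R'=(1+O(\mu))\zeta_{j+1}'/p$. This gives

$$\begin{aligned}\zeta_{j+1}'-\zeta_j'={}&aT_j(\kappa m\zeta_{j+1}'-\zeta_j')+O\big(T_j(\mu+d_j^{-1})\big)\big(|\zeta_j'|+|\zeta_{j+1}'|\big)\\&+O\big(T_j(\mu d_j^{-1}+d_j^{-2})\big)L_j'.\end{aligned}$$

As $\mu=O(d_j^{-1/2})$ by (18), we conclude that

$$\zeta_{j+1}'=\mathrm e^{-\lambda T_j+O(\mu/d_j)}\zeta_j'+O(\mu/d_j^2)\,L_j',\qquad L_{j+1}'=L_j'+\frac{1+O(\mu)}p\,\zeta_{j+1}'. \tag{20}$$

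*Step 2: from one turn to the next.* Let $C_1:=2/\inf\{A_l|F'(\phi)|:l\ge1,\ \phi\in J\}$, and suppose that

$$\zeta_0'\ne0,\qquad \mu|L_0'|\le C_1|\zeta_0'|. \tag{21}$$

We claim that

$$L_n'=\mu^{-2}(\beta_i+\mathcal E)\,\zeta_0',\qquad \zeta_n'=\mathcal E\mu L_n'. \tag{22}$$

The recursion (20) is linear, so we may normalize $\zeta_0'=\mu$. Let $\Lambda:=\max_{0\le j\le n}|L_j'|/(1+\mu j)$. We have $\sum_j\mu/d_j=O(\mu|\ln\mu|)$ and $t_0-s_i=o(1)$. The first equation in (20) therefore gives

$$\zeta_j'=(1+o(1))\,\mu\,\mathrm e^{-\lambda(t_j-s_i)}+E_j,$$

where, by (18),

$$|E_j|\le C\Lambda\mu\sum_{l<j}\frac{1+\mu l}{d_l^2}\le C\Lambda\Big(\frac\mu M+\mu^2|\ln\mu|+\frac{\mathbf 1_{\{j>n/2\}}}{M+n-j}\Big).$$

Since $\mu^2j\ge1/C$ when $j>n/2$, summation yields

$$\sum_{l=1}^j|E_l|\le C\Lambda\,\mu j\,\big(1/M+\mu|\ln\mu|\big).$$

For large $M$ and small $\varepsilon$, the second equation in (20) now gives $\Lambda\le C_1+C+\Lambda/2$. Thus $\Lambda\le C$, and it follows that $\zeta_n'=\mathcal E$ and

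$$\mu L_n'=\frac\delta p\sum_{j=1}^n\mathrm e^{-\lambda(t_j-s_i)}+\mathcal E=\beta_i+\mathcal E .$$

The last equality is a Riemann sum estimate, because $y(t_j)-y(t_{j-1})=\delta(1+O(\mu))$ and $T_j=O(\mu)$. This proves (22).

*Step 3: through a turn.* We now let $d_j$, $\tau_j$ and $\zeta_j$, for $0\le j\le2M$, be the depths, the rescaled times and the values of $\zeta$ at the transmissions (14) of turn $i$. Suppose that

$$\zeta_0'=\mathcal E\mu\,d_0'. \tag{23}$$

We have $|d_{j+1}-d_j|=(1+\zeta_{j+1})^{1/p}$ and, by (17),

$$\zeta_{j+1}=\mathrm e^{-a\mu\omega_i(\tau_{j+1}-\tau_j)}\zeta_j+\mu A_i\int_{\tau_j}^{\tau_{j+1}}\mathrm e^{-a\mu\omega_i(\tau_{j+1}-\tau)}\big(|X(\tau)-d_j|^p-m\big)\,d\tau. \tag{24}$$

The depths stay away from zero. Hence the equation $X(\tau_j)=d_j$ defines $\tau_j$ as a function of $d_j$ that converges in $C^1$ to $\pm\sqrt{d_j}$, with the minus sign for $j\le M$. As a function of $(d_j,d_{j+1})$, the integral in (24) therefore converges in $C^1$ to

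$$\Gamma_j(d_j,d_{j+1}):=\int_{\pm\sqrt{d_j}}^{\pm\sqrt{d_{j+1}}}\big(|\tau^2-d_j|^p-m\big)\,d\tau .$$

For $p=1$, this uses the convergence of the simple zeros of $X-d_j$. Differentiation gives

$$\zeta_{j+1}'=(1+o(1))\zeta_j'+\mu A_i\big(\nabla\Gamma_j+o(1)\big)\cdot(d_j',d_{j+1}'),\qquad d_{j+1}'=d_j'+O(\zeta_{j+1}').$$

By induction on $j\le2M$, we obtain $\zeta_j'=O_M(\mu)\,d_0'$ and $d_j'=(1+o(1))\,d_0'$.

The computation following (14) says that

$$F_M(\phi)=\sum_{j=0}^{2M-1}\Gamma_j\big(\phi+|M-j|,\ \phi+|M-j-1|\big).$$

Hence $\sum_j\nabla\Gamma_j\cdot(1,1)=F_M'(\phi_i)+o(1)$. With (23) and Lemma 3, this yields

$$\zeta_{2M}'=\mu\big(A_iF'(\phi_i)+\mathcal E\big)\,d_0',\qquad d_{2M}'=(1+o(1))\,d_0'. \tag{25}$$

Let $\hat\tau$ be the rescaled time of $\hat s_i$, which does not depend on $\xi$. Then

$$\phi_i=\big(d_M-X(\hat\tau)\big)\big(1+\zeta(\hat s_i)\big)^{-1/p}.$$

Formula (24), with $j=M$ and $\hat\tau$ in place of $\tau_{M+1}$, gives $\zeta(\hat s_i)'=O_M(\mu)\,d_0'$. Therefore

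$$\Phi_i'=(1+o(1))\,d_0',\qquad |\bar y(s_i)'|=\delta|d_M'|=(1+o(1))\,\delta|\Phi_i'|. \tag{26}$$

*Step 4: induction over the swings.* On swing $0$, we have $L_0'=0$ and $\zeta_0'=\mu$, so (21) holds. Suppose it holds on swing $i$. The first depth of turn $i+1$ has derivative $-L_n'$, so (22) gives (23) for that turn. The last depth of the turn has the same derivative as $L_0$ on swing $i+1$, once that swing is oriented upwards. By (25) and the choice of $C_1$, condition (21) holds on swing $i+1$ for large $M$ and small $\varepsilon$.

Each stage only uses (21), so the constants do not depend on $i$. Combining (22), (25) and (26) gives the formulas of the lemma with $\mathcal E$ in place of $o(1)$. Since $M$ is arbitrary, the proof is complete. ∎
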